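# Sign Preservation in the Estimation of the Local Conditional Tail Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional tail average treatment effect (CTATE) for compliers can be estimated as the treatment coefficient of a joint linear model for quantiles and tail expectations. Its sign is then read as evidence on second-order stochastic dominance. All strictly consistent Fissler–Ziegel losses identify the same coefficient when the model is correct. We determine which of them give it the right sign when the model is wrong. With the exponential loss and a constant offer probability, the coefficient is a convex average of covariate-specific CTATEs under arbitrary misspecification. With any other loss in the class, or with unequal offer probabilities, it can be negative although treatment strictly benefits every individual. One binary covariate suffices for this reversal. For the softplus loss, the sign can be wrong at all levels of any compact range at once. We also give a refitted estimator whose test of dominance remains valid under misspecification.

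## 1 Introduction

A policy that raises the lower tail expectation of an outcome at every quantile level is preferred by every risk-averse individual. Chen and Yen (2021) use this fact to evaluate programs with noncompliance. They specify linear equations for the quantile and the conditional tail expectation (CTE) of compliers, and fit both by minimizing a weighted loss from the class of Fissler and Ziegel (2016), henceforth an FZ loss. The treatment coefficient in the CTE equation estimates the CTATE. Its sign across quantile levels is their evidence on second-order stochastic dominance (SOSD).

The specification makes the effect at a given level the same for all covariate values. This will seldom hold exactly, and when it fails, different losses estimate different numbers. A minimal requirement is that the number should not be negative when treatment is dominant at every covariate value. In this paper, we ask which FZ losses meet that requirement.

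Exactly one family does. An FZ loss is indexed by two functions, $G_1$ and $G_2$. Suppose that $G_1=0$, that $G_2$ is exponential, and that the offer probability is constant. Then the coefficient is a convex average of covariate-specific CTATEs, taken at levels that average to the nominal one (Theorem 1). Neither equation needs to be correct.

These conditions are also necessary (Theorem 2). If either the loss or the design departs from them, the coefficient can be negative in a population where everyone gains. For the softplus loss adopted by Chen and Yen, one omitted interaction in a location model can reverse the entire reported curve (Theorem 3). Finally, refitting the intercepts after using any loss gives a test of dominance that is valid under misspecification (Theorem 4).

The causal content of misspecified regressions has been studied extensively for means; see Angrist (1998), Blandhol et al. (2022) and Gao and Ding (2026). For least squares, saturating the covariates produces a convex average of effects. Our counterexamples are already saturated. Angrist, Chernozhukov and Fernández-Val (2006) interpret misspecified quantile regression. For tail expectations, Dimitriadis and Bayer (2019), Chen and Yen (2021) and Wei, Tan and He (2024) assume correct specification. Bayer and Dimitriadis (2022) derive asymptotics around a pseudo-true FZ parameter for backtesting. Kallus and Oprescu (2023) and Oka (2026) obtain projection interpretations for different estimators. To our knowledge, the causal meaning of the pseudo-true FZ coefficient has not been determined.

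We use three earlier ideas. The first is the dual representation of the CTE (Rockafellar and Uryasev, 2002; Ogryczak and Ruszczyński, 2002). The second is the covariate-adjusted expected shortfall of He, Hsu and Hu (2010). Their statistic estimates an unweighted version of our contrast (6), which they study under a correct quantile model and the null of equal distributions. The third is that an exponential factors into a treatment part and a covariate part. This also underlies the robustness of log-linear models in randomized trials (Gail, Wieand and Piantadosi, 1984; Rosenblum and van der Laan, 2010).

Section 2 sets out the framework and the characterization. Section 3 treats inference, and Section 4 concludes. Proofs are in the appendix.

## 2 Methodology

### 2.1 The CTATE for compliers

Let $Z$ be a binary offer, $D=D_Z$ the binary treatment, $Y=Y_D$ the outcome and $X$ a covariate vector. Write $T=c$ for the event $D_1>D_0$, and $E_c$ for expectation given that event.

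**Assumption 1.**

1. $(Y_0,Y_1,D_0,D_1)\perp Z\mid X$.
2. $\pi(X):=P(Z=1\mid X)\in(0,1)$.
3. $D_1\ge D_0$ and $P(T=c\mid X)>0$ almost surely.
4. $X$ is bounded and includes a constant, and $E|Y_d|<\infty$ for $d=0,1$.

The first three conditions are those of Abadie, Angrist and Imbens (2002). Put $\pi_1=\pi$ and $\pi_0=1-\pi$. Among compliers $D=Z$, so treatment is unconfounded given $X$ and has propensity $\pi(X)$. For integrable $h$, Abadie (2003) shows that

$$
E[K\,h(Y,D,X)]=P(T=c)\,E_c[h(Y,D,X)],\qquad K=1-\frac{D(1-Z)}{1-\pi(X)}-\frac{(1-D)Z}{\pi(X)}. \tag{1}
$$

Let $F_d(\cdot\mid x)$ and $Q_d(\cdot\mid x)$ be the distribution and quantile functions of $Y_d$ given $X=x$ and $T=c$. Define

$$
CTATE(u\mid x)=\frac1u\int_0^u\{Q_1(v\mid x)-Q_0(v\mid x)\}\,dv,\qquad 0<u\le1,
$$

and read $u\,CTATE(u\mid x)$ as zero at $u=0$. We say that *treatment dominates* if, for almost every $x$, $CTATE(u\mid x)\ge0$ for all $u$. This is weak SOSD of $Y_1$ over $Y_0$ among compliers, conditional on $X$.

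### 2.2 FZ loss and the pseudo-true coefficient

Fix $\tau\in(0,1)$. For a distribution $F$ with a finite mean, let

$$
S(q,y)=q-\frac{(q-y)_+}{\tau},\qquad \phi_F(q)=\int S(q,y)\,dF(y).
$$

The function $\phi_F$ is concave with right derivative $1-F(q)/\tau$. It is maximized at the $\tau$-quantiles of $F$, and its maximum is the CTE.

Up to a function of $y$, the FZ loss is

$$
1\{y\le q\}\{G_1(q)-G_1(y)\}-\tau G_1(q)+G_2'(e)\{e-S(q,y)\}-G_2(e).
$$

**Assumption 2.** $G_1\in C^1(\mathbb R)$ and $G_2\in C^2(\mathbb R)$, with $G_1'\ge0$, $G_2'>0$ and $G_2''>0$.

This is Assumption 2.5 of Chen and Yen. We call the loss *exponential* if $G_1$ is constant and $G_2'(e)=A\exp(\gamma e)$ for some $A,\gamma>0$. The *softplus* loss has $G_1=0$ and $G_2(e)=\ln(1+\exp e)$.

Up to a constant, the expected loss under $F$ is

$$
\ell_F(q,e)=\int_0^qG_1'(t)\{F(t)-\tau\}\,dt+G_2'(e)\{e-\phi_F(q)\}-G_2(e). \tag{2}
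$$

With $m(q,e):=\tau G_1'(q)+G_2'(e)>0$, its right derivative in $q$ and its derivative in $e$ are

$$
\partial_q\ell_F=m(q,e)\{F(q)/\tau-1\},\qquad \partial_e\ell_F=G_2''(e)\{e-\phi_F(q)\}. \tag{3}
$$

The working equations for the complier quantile and CTE are

$$
q_d(x)=\alpha_1d+x^\top\beta_1,\qquad e_d(x)=\alpha_2d+x^\top\beta_2. \tag{4}
$$

Write $\theta_j=(\alpha_j,\beta_j)$ and $\theta=(\theta_1,\theta_2)$. By (1), the population objective of the weighted estimator is, up to constants,

$$
L(\theta)=\sum_{d=0}^1E_c\Big[\pi_d(X)\,\ell_{F_d(\cdot\mid X)}\big(q_d(X),e_d(X)\big)\Big]. \tag{5}
$$

The projected weight $E[K\mid Y,D,X]$ used by Chen and Yen gives the same objective. We do not assume that (4) is correct.

A *pseudo-true value* is a global minimizer of $L$. Since $L$ need not be convex, we also consider *blockwise minimizers*, at which each $\theta_j$ is a local minimizer given the other. These include all local minimizers and all fixed points of alternating minimization.

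### 2.3 The exponential loss

For a bounded positive function $\omega$, let $E_\omega[\,\cdot\,]=E_c[\omega(X)\,\cdot\,]/E_c[\omega(X)]$. For a vector $b$, define

$$
\Delta(\omega,b)=\max_tE_\omega[S(t+X^\top b,Y_1)]-\max_tE_\omega[S(t+X^\top b,Y_0)]. \tag{6}
$$

This is the difference between the CTEs of $Y_1-X^\top b$ and $Y_0-X^\top b$ in the reweighted complier population.

**Lemma 1.** *Under Assumption 1, for every $\omega$ and $b$ there is a measurable function $u$ with values in $[0,1]$ such that*

$$
\Delta(\omega,b)=E_\omega\Big[\frac{u(X)}{\tau}\,CTATE\big(u(X)\mid X\big)\Big],\qquad E_\omega[u(X)]=\tau. \tag{7}
$$

The weights $u(X)/\tau$ are nonnegative and have mean one, so (7) is a convex average.

**Theorem 1.** *Suppose that Assumption 1 holds, $\pi$ is constant and the loss is exponential. Then every blockwise minimizer of $L$ satisfies*

$$
\alpha_2=\Delta(\omega,\beta_1),\qquad \omega(x)=\exp(\gamma x^\top\beta_2).
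$$

*Hence $\alpha_2$ has the form (7), and $\alpha_2\ge0$ whenever treatment dominates.*

*For nonconstant $\pi$, the same conclusions hold if each observation's loss is multiplied by $|D-\pi(X)|$ and $\omega$ is multiplied by $\pi(1-\pi)$.*

Misspecification can therefore move the level at which each covariate group is evaluated, but it cannot reverse a dominance ranking. The factor $|D-\pi(X)|$ is the overlap weight of Li, Morgan and Zaslavsky (2018).

### 2.4 Characterization of the sign-preserving losses

By (3), the quantile equation weights observations by $m$, while the CTE equation weights them by $G_2''$. An error in the fitted quantile always lowers $\phi_F$. Under the exponential loss the two weights are proportional, so each arm's quantile intercept maximizes the same average of $\phi_F$ that the CTE equation reports. Under any other loss, the error can be concentrated on treated units that count heavily in the CTE equation.

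**Theorem 2.** *Fix $\tau\in(0,1)$ and a loss satisfying Assumption 2. Let $X=(1,B)^\top$ with $B$ binary, and fix offer probabilities $\pi(0),\pi(1)\in(0,1)$ for the two strata. Consider all populations satisfying Assumption 1 in which both strata occur. The following are equivalent.*

- *(a) The loss is exponential and $\pi(0)=\pi(1)$.*
- *(b) Every pseudo-true $\alpha_2$ equals the average in (7) for some $\omega$ and $u$.*
- *(c) Whenever treatment dominates, every pseudo-true $\alpha_2$ is nonnegative.*
- *(d) Whenever $Y_1>Y_0$ almost surely and the conditional outcome densities are smooth and positive, every pseudo-true $\alpha_2$ is nonnegative.*

*If (a) fails, there is a population as in (d) for which pseudo-true values exist and all have $\alpha_2<0$.*

The minimizers in the counterexample lie near a point with $e_d(x)<q_d(x)$. Imposing that inequality, or using a compact parameter space containing a neighborhood of that point, does not remove the reversal. The noncompliers are unrestricted. The construction also covers the loss of Patton, Ziegel and Chen (2019), which has $G_1=0$ and $G_2(e)=-\ln(-e)$ on $e<0$.

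Appendix A.10 of Chen and Yen compares four losses, with $G_1$ either zero or the identity and $G_2$ either softplus or exponential. Exactly one of the four preserves signs. It is not their main specification.

The reversal can be large. Take the softplus loss and $\pi=1/2$. The proof gives populations in which 99% of compliers belong to a stratum with CTATE equal to some $a>0$, the others are unaffected, and $\alpha_2/a$ is arbitrarily close to $-1$.

### 2.5 Reversal of the whole curve under the softplus loss

Dominance is judged from a range of levels, whereas Theorem 2 concerns one. The next result shows that inspecting the range offers no protection.

**Theorem 3.** *Use the softplus loss with $X=(1,B)^\top$ and $\pi=1/2$. Among compliers, let $B$ be a fair coin, let $U$ be an independent standard exponential variable, and let*

$$
Y_0=MB+U,\qquad Y_1=Y_0+\varepsilon B.
$$

*For every compact $\mathcal T\subset(0,1)$ there is a constant $C_{\mathcal T}\ge1$ with the following property. If $C_{\mathcal T}\exp(-M/2)\le\varepsilon\le1/C_{\mathcal T}$, then at every $\tau\in\mathcal T$ pseudo-true values exist and all satisfy*

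$$
\alpha_2\le-\varepsilon^3/C_{\mathcal T}<0.
$$

Exchanging the two arms changes the sign of $\alpha_2$. A program that harms half of the compliers and helps none can thus have a strictly positive CTATE coefficient throughout $[0.1,0.9]$.

### 2.6 Comparison with two-step and integrated-QTE estimators

Wei, Tan and He (2024), following Barendse (2020), run a complier quantile regression and then a complier least squares regression of $S(q_D(X),Y)$ on $(D,X)$. Chen and Yen also discuss the integrated quantile treatment effect (QTE) estimand $\tau^{-1}\int_0^\tau\alpha_{1,u}\,du$. Here $\alpha_{1,u}$ is the treatment coefficient of the complier quantile regression at level $u$.

**Proposition 1.** *Let Assumption 1 hold and fix $\tau\in(0,1)$.*

- *(a) If $\pi$ is constant, the two-step coefficient equals $\Delta(1,\beta_1)$. With a binary covariate and $\pi(0)\ne\pi(1)$, it can be negative although $Y_1\ge Y_0$.*
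- *(b) The integrated-QTE estimand can be negative when treatment dominates, even with a binary covariate and $\pi=1/2$.*

## 3 Asymptotic Result

Lemma 1 holds for every $\omega$ and $b$, including estimated ones. We can therefore keep the slopes from any preliminary fit and refit only the intercepts, using a common weight.

Let $\hat\beta=(\hat\beta_1,\hat\beta_2)$ be a preliminary estimate. Choose a positive, locally Lipschitz function $g$, and put $\hat\omega(x)=g(x^\top\hat\beta_2)$ and $K_d=1\{D=d\}K/\pi_d(X)$. Define

$$
\hat\Psi_d(t)=\frac{\sum_{i=1}^nK_{di}\,\hat\omega(X_i)\{S(t+X_i^\top\hat\beta_1,Y_i)-X_i^\top\hat\beta_2\}}{\sum_{i=1}^nK_{di}\,\hat\omega(X_i)},\qquad
\tilde\alpha=\max_t\hat\Psi_1(t)-\max_t\hat\Psi_0(t).
$$

Each $\hat\Psi_d$ is piecewise linear, with slope $1$ on the far left and $1-1/\tau$ on the far right. Its maximum is attained at a residual $Y_i-X_i^\top\hat\beta_1$, so negative values of $K$ cause no computational difficulty.

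**Assumption 3.**

1. The observations are i.i.d. and $E[Y^2]<\infty$.
2. $\pi$ is known and bounded away from zero and one.
3. $\hat\beta\to_p\beta^*$ for some nonrandom $\beta^*$.
4. With $\omega^*(x)=g(x^\top\beta_2^*)$, the variable $Y_d-X^\top\beta_1^*$ has a unique $\tau$-quantile $t_d$ under $E_{\omega^*}$, for $d=0,1$.

Assumption 3.1 covers noncompliers as well, because their outcomes enter the weighted sums. Assumption 3.2 is suited to randomized offers. Assumption 3.3 requires neither a rate nor a correct model.

Let $\mu_d=E_{\omega^*}[S(t_d+X^\top\beta_1^*,Y_d)-X^\top\beta_2^*]$, and set

$$
\psi=\frac{\omega^*(X)}{E[K\omega^*(X)]}\sum_{d=0}^1(2d-1)K_d\big\{S(t_d+X^\top\beta_1^*,Y)-X^\top\beta_2^*-\mu_d\big\}.
$$

Write $\sigma^2=E[\psi^2]$. Its plug-in estimator $\hat\sigma^2$ replaces $\beta^*$ by $\hat\beta$, the pair $(t_d,\mu_d)$ by a maximizer and the maximum of $\hat\Psi_d$, and expectations by sample means.

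**Theorem 4.** *Suppose that Assumptions 1 and 3 hold.*

*(a) We have $\hat\sigma^2\to_p\sigma^2$ and*

$$
\sqrt n\{\tilde\alpha-\Delta(\hat\omega,\hat\beta_1)\}=n^{-1/2}\sum_{i=1}^n\psi_i+o_p(1)\ \to_d\ N(0,\sigma^2). \tag{8}
$$

*If $\sigma>0$ and treatment dominates, then $\limsup_nP(\sqrt n\,\tilde\alpha/\hat\sigma<-z_a)\le a$, where $z_a$ is the upper $a$-quantile of $N(0,1)$.*

*(b) Suppose also that (4) is correct at $(\alpha_1^*,\beta_1^*,\alpha_2^*,\beta_2^*)$, that the conditional complier densities are uniformly bounded, and that $\hat\beta_1-\beta_1^*=o_p(n^{-1/4})$. Then (8) holds with $\alpha_2^*$ in place of $\Delta(\hat\omega,\hat\beta_1)$.*

*(c) In addition to (b), let $\pi$ be constant, $E_c[XX^\top]$ nonsingular and $g=G_2''$. If $\alpha_2^*=0$ or the loss is exponential, then $\psi$ equals the influence function for $\alpha_2$ given by Theorem 2 of Chen and Yen with $\pi$ known.*

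The test in (a) needs no density estimate or bandwidth. By (c), at a correctly specified model with zero CTATE, this robustness has no first-order cost relative to the original estimator.

## 4 Conclusion

Consistency under a correct model does not distinguish among FZ losses. Requiring the treatment coefficient to respect stochastic dominance singles out the exponential family, used with balanced treatment arms. Chen and Yen report nearly identical job training estimates under the softplus and exponential losses, so our counterexamples do not overturn their empirical findings.

Two limits should be noted. A positive convex average does not establish dominance in every covariate group. Theorem 4 is also pointwise in the level and the population, and it takes the offer probability as known.

## A Appendix

### A.1 Preliminaries for a binary covariate

Let $X=(1,B)^\top$, and index the four cells by $(d,x)\in\{0,1\}^2$. Write $p_x=P(B=x\mid T=c)$, $\lambda_{dx}=p_x\pi_d(x)$, $F_{dx}=F_d(\cdot\mid x)$ and $\phi_{dx}=\phi_{F_{dx}}$. Then

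$$
L=\sum_{d,x}\lambda_{dx}\,\ell_{F_{dx}}(q_{dx},e_{dx}).
$$

The fitted values determine $\theta$. Their only restrictions are $q_{10}-q_{00}=q_{11}-q_{01}$ and $e_{10}-e_{00}=e_{11}-e_{01}$.

If $F$ has $\tau$-quantile $q^*$ and CTE $e^*$, then (2) gives

$$
\ell_F(q,e)-\ell_F(q^*,e^*)=\int_{q^*}^qG_1'(t)\{F(t)-\tau\}\,dt+G_2'(e)\{e^*-\phi_F(q)\}+\int_e^{e^*}G_2''(t)(e^*-t)\,dt. \tag{A.1}
$$

We call this the excess loss. All three terms are nonnegative, and the last increases strictly as $e$ moves away from $e^*$.

**Lemma A.1.** *Fix the $\lambda_{dx}>0$. Suppose that the laws $F^\circ_{dx}$ have unique $\tau$-quantiles and satisfy (4) at $\theta^\circ$. Let $\mathcal N$ be a compact neighborhood of $\theta^\circ$. If $\max_{d,x}\int|F_{dx}-F^\circ_{dx}|$ is small enough, then $L$ attains its minimum and all minimizers lie in $\mathcal N$.*

**Proof.** Take laws $F^n_{dx}$ converging to $F^\circ_{dx}$ in this distance, with objectives $L_n$. Take any points $\theta^n$ with $L_n(\theta^n)\le L_n(\theta^\circ)$.

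Since $\sup_q|\phi_F(q)-\phi_{F'}(q)|\le\tau^{-1}\int|F-F'|$, the cell CTEs converge. The cell quantiles converge because their limits are unique. Hence the excess losses at $\theta^\circ$ tend to zero, and so does each term of (A.1) at $\theta^n$.

The third term forces $e^n_{dx}\to e^\circ_{dx}$. The second then gives $\phi^\circ_{dx}(q^n_{dx})\to\max\phi^\circ_{dx}$. By concavity and uniqueness, $q^n_{dx}\to q^\circ_{dx}$. Thus $\theta^n\to\theta^\circ$.

For laws sufficiently close to $F^\circ_{dx}$, the nonempty closed set $\{L\le L(\theta^\circ)\}$ therefore lies in $\mathcal N$. Continuity of $L$ completes the proof. ∎

**Lemma A.2.** *At every minimizer of $L$,*

$$
\alpha_2=\frac{H_0\delta_0+H_1\delta_1}{H_0+H_1},\qquad
\delta_x=\phi_{1x}(q_{1x})-\phi_{0x}(q_{0x}),\qquad
\frac1{H_x}=\sum_{d=0}^1\frac1{\lambda_{dx}G_2''(e_{dx})}.
$$

**Proof.** Put $r_{dx}=\lambda_{dx}G_2''(e_{dx})\{e_{dx}-\phi_{dx}(q_{dx})\}$. The first-order conditions for $\theta_2$ are $r_{0x}+r_{1x}=0$ for each $x$, and $r_{10}+r_{11}=0$. The former give $\alpha_2-\delta_x=r_{1x}/H_x$. Multiply by $H_x$ and sum over $x$. ∎

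### A.2 Proofs of the main results

**Proof of Lemma 1.** For a law $F$ with quantile function $Q$ and any $u\in[0,1]$,

$$
\int(q-y)_+\,dF(y)=\int_0^1\{q-Q(v)\}_+\,dv\ge\int_0^u\{q-Q(v)\}\,dv.
$$

Consequently,

$$
\tau\phi_F(q)\le\int_0^uQ(v)\,dv+(\tau-u)q,\quad\text{with equality if }F(q-)\le u\le F(q). \tag{A.2}
$$

Let $V_d$ be the maximum for arm $d$ in (6). Since $S(t+X^\top b,Y_d)=X^\top b+S(t,Y_d-X^\top b)$, it is attained at a $\tau$-quantile $t_d$ of $Y_d-X^\top b$ under $E_\omega$. With $q_d=t_d+X^\top b$, this means

$$
E_\omega[F_d(q_d-\mid X)]\le\tau\le E_\omega[F_d(q_d\mid X)].
$$

Some convex combination $u_d(X)$ of these two integrands has mean exactly $\tau$.

For any function $u$ with values in $[0,1]$ and $E_\omega[u(X)]=\tau$, define

$$
I_d(u)=E_\omega\Big[\int_0^{u(X)}Q_d(v\mid X)\,dv+\{\tau-u(X)\}X^\top b\Big].
$$

Apply (A.2) conditionally on $X$ and average. The term in $t_d$ vanishes, so $\tau V_d\le I_d(u)$, with equality at $u=u_d$.

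Let $J(u)=I_1(u)-I_0(u)=E_\omega[u(X)\,CTATE(u(X)\mid X)]$. We obtain

$$
J(u_1)\le I_1(u_1)-I_0(u_0)=\tau\Delta(\omega,b)\le J(u_0).
$$

By dominated convergence, $J$ is continuous along the segment from $u_1$ to $u_0$. At some point of that segment it equals $\tau\Delta(\omega,b)$, which is (7). ∎

**Proof of Theorem 1.** Because $X$ includes a constant, we can shift any one of $q_0,q_1,e_0,e_1$ by a constant while leaving the others fixed. In arm $d$, both $\pi_dG_2'(e_d(X))$ and $\pi_dG_2''(e_d(X))$ are positive constant multiples of $\omega(X)$.

Local optimality in $\theta_1$ implies that $t=0$ locally maximizes $E_\omega[S(q_d(X)+t,Y_d)]$. By concavity it is a global maximizer.

Next differentiate $L$ with respect to a shift of $e_d$. Assumption 1.4 permits differentiation under the expectation, and (3) gives

$$
E_\omega[e_d(X)]=E_\omega[S(q_d(X),Y_d)]=\max_tE_\omega[S(t+X^\top\beta_1,Y_d)].
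$$

Subtract the identity for $d=0$ from that for $d=1$ and apply Lemma 1.

With the extra weight $|D-\pi(X)|$, the factor $\pi_d(X)$ in (5) becomes $\pi(X)\{1-\pi(X)\}$ in both arms. It is absorbed into $\omega$. ∎

**Proof of Theorem 2.** Theorem 1 gives (a)⇒(b), and (b)⇒(c)⇒(d) is immediate. Suppose that (a) fails.

*Step 1: unequal relative weights.* We first find points $(\bar q_x,\bar e_x)$, with $\bar e_x<\bar q_x$, at which the two numbers

$$
\rho_x=\{1-\pi(x)\}\frac{G_2''(\bar e_x)}{m_x},\qquad m_x=m(\bar q_x,\bar e_x),
$$

differ. If $\pi(0)\ne\pi(1)$, use the same point twice.

Otherwise it suffices to show that $G_2''(e)/m(q,e)$ is not constant on $\{e<q\}$. Suppose it equals $\gamma>0$ there. Then

$$
\tau G_1'(q)=G_2''(e)/\gamma-G_2'(e)\qquad\text{whenever }e<q.
$$

Any two values of $q$ share a smaller $e$, so both sides equal one constant $a\ge0$. Solving gives $G_2'(e)=A\exp(\gamma e)-a$. Positivity as $e\to-\infty$ forces $a=0$. The loss would then be exponential, a contradiction.

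Relabel the strata so that $\rho_0>\rho_1$.

*Step 2: the population.* Fix stratum probabilities $p_0,p_1>0$ and a number $0<s<\min\{1,1/\tau-1\}$. For $s_0,s_1\in(0,s]$, put

$$
k_1=\lambda_{10}m_0s_0,\qquad k_2=\lambda_{00}m_0s,\qquad k_3=\lambda_{11}m_1s_1,\qquad k_4=\lambda_{01}m_1s.
$$

Fix the ratio $s_1/s_0$ so that $1<k_3/k_1<\rho_0/\rho_1$. Then shrink $s_0$ and $s_1$ together until

$$
k_1<\min\{k_2,k_3,k_4\},\qquad k_3\rho_1<k_1\rho_0. \tag{A.3}
$$

Let $F_{0x}$ have three atoms $y_x<\bar q_x<\bar q_x+1$, with masses determined by

$$
\begin{aligned}
F_{00}(\bar q_0-)&=\tau(1-s), & F_{00}(\bar q_0)&=\tau(1+s_0),\\
F_{01}(\bar q_1-)&=\tau(1-s_1), & F_{01}(\bar q_1)&=\tau(1+s).
\end{aligned}
$$

Its unique $\tau$-quantile is $\bar q_x$, and its CTE is $\bar q_x-F_{0x}(\bar q_x-)(\bar q_x-y_x)/\tau$. Choose $y_x$ to make this CTE equal to $\bar e_x$. Set

$$
Y_1=Y_0+\varepsilon\,1\{B=1,\ Y_0=\bar q_1\}.
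$$

At $\varepsilon=0$, (4) is correct at some $\theta^\circ$. By Lemma A.1, minimizers exist for small $\varepsilon>0$, and all of them approach $\theta^\circ$ as $\varepsilon\downarrow0$.

*Step 3: the quantile fit.* Take a minimizer and hold its values $e_{dx}$ fixed. Define

$$
z_1=q_{10}-\bar q_0,\qquad z_2=\bar q_0-q_{00},\qquad z_3=\bar q_1+\varepsilon-q_{11},\qquad z_4=q_{01}-\bar q_1.
$$

The only restriction on these coordinates is $\sum_jz_j=\varepsilon$. Up to a constant, $L=\sum_j\Gamma_j(z_j)$, where each $\Gamma_j$ vanishes at zero and increases strictly away from zero.

By (3), $\Gamma_j'$ is arbitrarily close to $k_j$ just to the right of zero when the $e_{dx}$ are close to $\bar e_x$. Pick $k$ strictly between $k_1$ and $\min_{j>1}k_j$. There is then a $\zeta>0$ such that, for all small $\varepsilon$,

$$
\Gamma_1'<k<\Gamma_j'\ \text{ on }(0,\zeta)\ \text{ for }j>1,\qquad \varepsilon<\zeta,\qquad \max_j|z_j|<\zeta.
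$$

Compare $z$ with the feasible point $(\varepsilon,0,0,0)$. If $z_1>\varepsilon$, then $z$ has strictly greater loss.

If $z_1\le\varepsilon$, then $\Gamma_1(z_1)\ge\Gamma_1(\varepsilon)-k(\varepsilon-z_1)$. Also $\Gamma_j(z_j)\ge kz_j$ for $j>1$, strictly unless $z_j=0$. Summing shows that $z$ again has strictly greater loss unless $z_2=z_3=z_4=0$.

Hence $z=(\varepsilon,0,0,0)$.

*Step 4: the sign.* It follows that

$$
\delta_0=\phi_{00}(\bar q_0+\varepsilon)-\phi_{00}(\bar q_0)=-s_0\varepsilon,\qquad
\delta_1=\phi_{11}(\bar q_1+\varepsilon)-\phi_{01}(\bar q_1)=s_1\varepsilon.
$$

Moreover, $H_x\to p_x\pi(x)\{1-\pi(x)\}G_2''(\bar e_x)=\lambda_{1x}m_x\rho_x$. Lemma A.2 and (A.3) give, uniformly over minimizers,

$$
\frac{\alpha_2}{\varepsilon}\ \longrightarrow\ \frac{k_3\rho_1-k_1\rho_0}{\lambda_{10}m_0\rho_0+\lambda_{11}m_1\rho_1}<0. \tag{A.4}
$$

*Step 5: smooth densities and strict gains.* Fix $\mathcal N$ as in Lemma A.1 and then a sufficiently small $\varepsilon>0$. Replace $Y_d$ by $Y_d+\eta(d+V)$, where $V$ is an independent standard normal variable. For $\eta>0$, the densities are smooth and positive, and $Y_1>Y_0$.

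For small $\eta$, Lemma A.1 shows that minimizers exist and lie in $\mathcal N$. As $\eta\downarrow0$, the objective converges uniformly on $\mathcal N$ to the unsmoothed one. Every limit point of minimizers therefore minimizes the unsmoothed objective and has $\alpha_2<0$. Thus, for small $\eta$, all minimizers have $\alpha_2<0$.

To complete the population, give noncompliers the same joint law of $(B,Y_0,Y_1)$, and draw $Z$ independently given $B$ with probability $\pi(B)$. This contradicts (d). ∎

For the claim about size in Section 2.4, take the softplus loss, $\pi=1/2$, $p_1=0.99$ and $s_0<s_1=s$. Fix $\bar e_0$ and let $\bar e_1$ be large. Since $G_2'$ is increasing and $G_2''(\bar e_1)\to0$, (A.3) holds and the limit in (A.4) tends to $-s_0$. The CTATE in stratum 1 is $s\varepsilon$, and $s_0/s$ can be arbitrarily close to one.

**Proof of Theorem 3.** Write $G=G_2$. Below, $C$ denotes constants depending only on $\mathcal T$. We take $M\ge0$ and $\varepsilon$ small in terms of $\mathcal T$.

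Let $q^*=-\ln(1-\tau)$ and $e^*>0$ be the quantile and CTE of $U$. Cell $(d,x)$ has the law of $U+\nu_{dx}$, where $\nu_{dx}=x(M+d\varepsilon)$. Put $t_{dx}=q_{dx}-\nu_{dx}-q^*$. Then

$$
\phi_{dx}(q_{dx})=\nu_{dx}+e^*-R(t_{dx}),
$$

where $R$ is convex and

$$
R(t)=\kappa\{t-1+\exp(-t)\}\quad\text{for }t>-q^*,\qquad \kappa=(1-\tau)/\tau.
$$

The restriction in (4) becomes

$$
t_{10}-t_{00}-t_{11}+t_{01}=\varepsilon,\qquad \alpha_1=t_{10}-t_{00}. \tag{A.5}
$$

*Step 1: localization.* Let $\theta^\circ$ fit both control cells exactly, with $\alpha_1=\alpha_2=0$. Since $G'$ and $G''$ are bounded, its excess loss is at most $C\varepsilon^2$. On $\{L\le L(\theta^\circ)\}$, each cell therefore has excess loss at most $C\varepsilon^2$.

Minimizing a cell's excess loss over $e$ gives

$$
G(\nu_{dx}+e^*)-G(\nu_{dx}+e^*-R(t_{dx}))\ge G(0)-G(-R(t_{dx})),
$$

where the inequality uses convexity. Hence $R(t_{dx})\le C\varepsilon^2$ and $|t_{dx}|\le C\varepsilon$. The last term of (A.1) in stratum 0 gives $|e_{d0}-e^*|\le C\varepsilon$, so $|\alpha_2|\le C\varepsilon$.

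Hold these coordinates fixed and vary $e_{01}$, with $e_{11}=e_{01}+\alpha_2$. By (3), $L$ is strictly decreasing for $e_{01}<M+e^*-C\varepsilon$ and strictly increasing for $e_{01}>M+e^*+C\varepsilon$. The minimization can thus be restricted to a compact set. Minimizers exist, and each satisfies $e_{d1}\ge M-1$.

At a minimizer we now have $H_0\ge1/C$ and $|\delta_x|\le C\varepsilon$. Also $H_1\le C\exp(-M)$, because $G''(e)\le\exp(-e)$. Lemma A.2 yields

$$
\alpha_2\le\delta_0+C\varepsilon\exp(-M). \tag{A.6}
$$

*Step 2: the quantile fit.* The first-order conditions for $\theta_1$ state that, for some $v$,

$$
G'(e_{10})R'(t_{10})=-G'(e_{00})R'(t_{00})=-G'(e_{11})R'(t_{11})=G'(e_{01})R'(t_{01})=v.
$$

All four values of $G'$ lie in $[1/4,1]$, and $R'(t)/t$ lies in $[1/C,C]$ near zero. Hence $t_{10},-t_{00},-t_{11},t_{01}$ share the sign of $v$ and are comparable to it. Their sum is $\varepsilon$ by (A.5). Therefore $v$ and $\alpha_1$ both lie in $[\varepsilon/C,C\varepsilon]$. Furthermore,

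$$
|R'(t_{10})+R'(t_{00})|=v\left|\frac1{G'(e_{10})}-\frac1{G'(e_{00})}\right|\le C\varepsilon|\alpha_2|.
$$

*Step 3: the sign.* We have $\delta_0=-\int_{t_{00}}^{t_{10}}R'(t)\,dt$ and $R'''(t)=-\kappa\exp(-t)$. The trapezoidal rule with remainder gives, for some $\bar t\in(t_{00},t_{10})$,

$$
\delta_0=-\frac{\alpha_1}{2}\{R'(t_{00})+R'(t_{10})\}-\frac{\kappa\exp(-\bar t)}{12}\alpha_1^3.
$$

Together with (A.6), this yields

$$
\alpha_2\le C\varepsilon^2|\alpha_2|-\varepsilon^3/C+C\varepsilon\exp(-M).
$$

Fix this $C$. Choose $C_{\mathcal T}\ge3C$ so large that the hypotheses imply $C\varepsilon^2\le1/2$ and $\exp(-M)\le\varepsilon^2/(2C^2)$. Then $\alpha_2-|\alpha_2|/2\le-\varepsilon^3/(2C)$, which gives $\alpha_2\le-\varepsilon^3/(3C)$. ∎

**Proof of Proposition 1.** (a) The check loss equals $\tau\{y-S(q,y)\}$. With constant $\pi$, each quantile intercept therefore maximizes $E_c[S(t+X^\top\beta_1,Y_d)]$. The least squares residuals have mean zero in each arm. Subtracting the two arms gives $\alpha_2=\Delta(1,\beta_1)$.

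For unequal offer probabilities, repeat Steps 2–4 of the proof of Theorem 2 with $m$ and $G_2''$ replaced by $1$, so that $\rho_x=1-\pi(x)$. Step 3 shows that $(\varepsilon,0,0,0)$ is a strict local minimizer of the check loss. By convexity it is the unique global minimizer. The proof of Lemma A.2 applies to least squares, and (A.4) follows.

(b) Let $p_0=2/3$, $p_1=1/3$ and $\varepsilon=1/10$. In stratum 0, cut $(0,1)$ at $\tau/2$, $3\tau/4$ and $\tau$. Let both quantile functions take the values $0,1,2,3$ on the successive intervals.

In stratum 1, cut at $\tau/2$ and $\tau$. Let $Q_0$ take the values $0,1,2$, and let $Q_1=Q_0+\xi$, where $\xi$ takes the values $\varepsilon,-\varepsilon,0$. Since $\int_0^u\xi\ge0$ for every $u$, treatment dominates.

Suppose $u$ is interior to the interval $(l,r)$ of stratum $x$, and put $w_x(u)=\min\{u-l,r-u\}$. In either arm, raising the fit above the true quantile increases the expected check loss at rate $r-u$. Lowering it does so at rate $u-l$. These rates are exact for displacements below $0.8$ and are lower bounds beyond.

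For $|\alpha_1|\le2\varepsilon$, minimizing over the stratum intercepts therefore leaves a constant plus

$$
\tfrac12\big\{p_0w_0(u)|\alpha_1|+p_1w_1(u)|\alpha_1-\xi(u)|\big\}.
$$

By convexity, its minimizers are the global ones.

For $u<\tau/2$, we have $w_0=w_1$ and $p_0>p_1$, so $\alpha_{1,u}=0$. For almost every $u\in(\tau/2,\tau)$, we have $\alpha_{1,u}\in[-\varepsilon,0]$. Near $3\tau/4$, where $p_0w_0<p_1w_1$, we have $\alpha_{1,u}=-\varepsilon$. The integral is therefore negative. ∎

**Proof of Theorem 4.** (a) Equation (1) implies $E[K_dh(Y,X)]=P(T=c)E_c[h(Y_d,X)]$. The population version of $\hat\Psi_d$ is thus

$$
\Psi_d(t,\beta)=E_{\omega_\beta}[S(t+X^\top\beta_1,Y_d)-X^\top\beta_2],\qquad \omega_\beta(x)=g(x^\top\beta_2).
$$

The term $X^\top\beta_2$ cancels between arms, so

$$
\max_t\Psi_1(t,\hat\beta)-\max_t\Psi_0(t,\hat\beta)=\Delta(\hat\omega,\hat\beta_1).
$$

We first locate the maximizers. The concave function $\Psi_d(\cdot,\hat\beta)$ converges pointwise in probability to $\Psi_d(\cdot,\beta^*)$, whose unique maximizer is $t_d$. Fix $\delta>0$. Comparing secants gives a $\zeta>0$ such that, with probability tending to one, its right derivative exceeds $\zeta$ to the left of $t_d-\delta$ and is below $-\zeta$ to the right of $t_d+\delta$.

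The right derivative of $\hat\Psi_d$ is one minus $\tau^{-1}$ times the weighted empirical distribution function of the residuals. It differs from that of $\Psi_d(\cdot,\hat\beta)$ by $o_p(1)$, uniformly in $t$. Indeed, half-spaces form a VC class, $K_d\omega^*$ is bounded, and $\sup_x|\hat\omega(x)-\omega^*(x)|\to_p0$.

Consequently, every maximizer $\hat t_d$ of $\hat\Psi_d$ and every maximizer $\check t_d$ of $\Psi_d(\cdot,\hat\beta)$ converges in probability to $t_d$.

Next consider the mean-zero functions

$$
f_{t,\beta}=K_d\,\omega_\beta(X)\{S(t+X^\top\beta_1,Y)-X^\top\beta_2-\Psi_d(t,\beta)\}.
$$

On a compact neighborhood of $(t_d,\beta^*)$, they are Lipschitz in $(t,\beta)$ with the square-integrable constant $C(1+|Y|)$. Such a class is Donsker, and substituting a consistent random index changes its empirical process by $o_p(1)$ (van der Vaart, 1998, Example 19.7 and Lemma 19.24).

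Also $n^{-1}\sum_iK_{di}\hat\omega(X_i)\to_pE[K\omega^*(X)]>0$. Hence, for every random $\tilde t\to_pt_d$,

$$
\sqrt n\{\hat\Psi_d(\tilde t)-\Psi_d(\tilde t,\hat\beta)\}=\frac{n^{-1/2}\sum_if_{t_d,\beta^*,i}}{E[K\omega^*(X)]}+o_p(1). \tag{A.7}
$$

The usual bounds for optimal values (see Shapiro, 1991) are

$$
\hat\Psi_d(\check t_d)-\Psi_d(\check t_d,\hat\beta)\ \le\ \max_t\hat\Psi_d(t)-\max_t\Psi_d(t,\hat\beta)\ \le\ \hat\Psi_d(\hat t_d)-\Psi_d(\hat t_d,\hat\beta).
$$

Both bounds have the expansion (A.7). Subtracting the two arms and applying the central limit theorem proves (8).

The function $\psi$ is locally Lipschitz in its finitely many parameters, with constant $C(1+|Y|)$. All of them are consistently estimated. Hence $n^{-1}\sum_i(\hat\psi_i-\psi_i)^2\to_p0$, and $\hat\sigma^2\to_p\sigma^2$.

If treatment dominates, Lemma 1 gives $\Delta(\hat\omega,\hat\beta_1)\ge0$ for every realization of $\hat\beta$. The bound on the rejection probability now follows from (8).

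(b) Let $q_d^*(x)$ and $e_d^*(x)$ be the true conditional quantile and CTE. The density bound gives

$$
0\le e_d^*(x)-\phi_{F_d(\cdot\mid x)}(q)\le C\{q-q_d^*(x)\}^2.
$$

Use the first inequality for all $t$ and the second at $t=\alpha_1^*d$. This yields

$$
0\le E_{\hat\omega}[e_d^*(X)]-\max_tE_{\hat\omega}[S(t+X^\top\hat\beta_1,Y_d)]\le C\|\hat\beta_1-\beta_1^*\|^2.
$$

Since $e_1^*-e_0^*=\alpha_2^*$, we obtain $\Delta(\hat\omega,\hat\beta_1)=\alpha_2^*+o_p(n^{-1/2})$.

(c) Write $W=(D,X^\top)^\top$, $q^*=q_D^*(X)$ and $e^*=e_D^*(X)$. With $\pi$ known, the influence function of Chen and Yen for $\theta_2$ is

$$
E[KG_2''(e^*)WW^\top]^{-1}\,KG_2''(e^*)\,W\,\{S(q^*,Y)-e^*\}.
$$

In both cases of (c), $G_2''(e^*)=\chi^D\omega^*(X)$ for a constant $\chi>0$. The weighted projection of $D$ on $X$ is then the constant $\bar\pi=\pi\chi/(\pi\chi+1-\pi)$. Moreover, $\chi^D(D-\bar\pi)$ is a constant multiple of $D-\pi$. By the Frisch–Waugh–Lovell theorem, the entry for $\alpha_2$ is

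$$
\frac{K\omega^*(X)(D-\pi)\{S(q^*,Y)-e^*\}}{\pi(1-\pi)\,E[K\omega^*(X)]}.
$$

This equals $\psi$, because $K(D-\pi)/\{\pi(1-\pi)\}=K_1-K_0$, $t_d=\alpha_1^*d$ and $\mu_d=\alpha_2^*d$. ∎
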